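# Interaction Order Determines the Oracle Complexity of Sparse Polyak–Łojasiewicz Optimization under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the number of stochastic gradients needed to minimize an $L$-smooth, $\mu$-Polyak–Łojasiewicz (PL) objective that is a sum of terms with at most $k\ge2$ variables each. The interaction pattern is known and has bounded degree. The noise satisfies coordinatewise $\alpha$-moment bounds ($1<\alpha\le2$) of total size $\sigma$. The condition number $\kappa=L/\mu$ is large, and the dimension is at least polylogarithmic in $\kappa$. With $p=\alpha/(\alpha-1)$ and $Q=(\sigma^2/\mu\epsilon)^{p/2}$, the worst-case complexity of reaching accuracy $\epsilon$ is, at every noise level,
$$\widetilde\Theta\Big(\min_{1\le R\le\kappa}\ \frac{\kappa}{R}\big[R^{k/2}+R^{(k-p)_+/2}Q\big]\Big).$$
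In particular, the high-noise cost has no polynomial factor of $\kappa$ exactly when $k\le p$. Under the same sparsity and noise assumptions, with finite variance and without PL, finding a point with gradient norm at most $\tau$ costs $\widetilde\Theta(\tau^{-2})$, $\widetilde\Theta(\tau^{-3})$ and $\widetilde\Theta(\tau^{-4})$ calls for $k=2$, $k=3$ and $k\ge4$.

## 1 Introduction

The PL inequality $\|\nabla f\|^2\ge2\mu(f-f^\star)$ gives gradient descent a linear rate without convexity (Polyak, 1963). With noisy gradients it is much more expensive than strong convexity. Estimating one gradient to the relevant accuracy $\sqrt{\mu\epsilon}$ takes about $Q$ samples. Ou and Wang (2026) showed that PL optimization in high dimension takes $\kappa Q$ samples. They also showed that the multiplier $\kappa$ disappears in dimensions $d\le p+1$, by reconstructing the objective on cutting surfaces.

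Many large problems fall under neither result. Lattice energies, graphical models and discretized control problems have too many variables for surface cutting. Yet each of their terms involves only a few coordinates, and the high-dimensional lower bound uses a random rotation that destroys this structure.

In nonparametric regression, the rate for such functions depends on the interaction order and not on the dimension (Stone, 1994). It is unclear whether optimization behaves the same way. An optimizer can follow the gradient and never learn most of the function, so features that are hard to detect do not by themselves give a lower bound. We therefore ask:

> *If at most $k$ coordinates interact at a time, how does the complexity of PL optimization depend on $k$, the tail index, the condition number and the noise level?*

### 1.1 Our Contributions

Define
$$\Phi_k(\kappa,Q):=\min_{1\le R\le\kappa}\frac\kappa R\Big[R^{k/2}+R^{(k-p)_+/2}\,Q\Big].\tag{1}$$

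- **A lower bound at every noise level.** For each $k\ge2$, large $\kappa$, and $\epsilon$ at most one fifth of the initial gap bound, every randomized algorithm needs $\widetilde\Omega(\Phi_k)$ calls. The hard instances have dimension polylogarithmic in $\kappa$, and each coordinate interacts with at most $\max\{k,3\}$ others (Theorem 3.1).
- **A matching upper bound in every dimension.** For a known pattern of bounded degree and coordinatewise moment bounds, $\widetilde O(\Phi_k)$ calls suffice with high probability. The dimension enters only through logarithms (Theorem 4.2).
- **Two thresholds and a mixed term.** In this setting the high-noise multiplier is $\kappa^{\min\{1,(k-p)_+/2\}}$. For $2<k<p+2$, the complexity is not the sum of a noiseless term and a term linear in $Q$ (Theorem 5.1).
- **Stationary points.** The same formula holds for general smooth nonconvex objectives under the same sparsity and noise assumptions. At fixed positive noise, the accuracy exponent is the median of $p$, $k$ and $p+2$ (Theorem 5.2).

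| Interaction order | PL complexity | Gradient norm $\tau$ |
|---|---|---|
| $2\le k\le p$ | $\kappa+\kappa Q^{(k-2)/k}+Q$ | $\tau^{-p}$ |
| $p\le k\le p+2$ | $\kappa+\kappa Q^{(k-2)/p}+\kappa^{(k-p)/2}Q$ | $\tau^{-k}$ |
| $k\ge p+2$ | $\kappa+\kappa Q$ | $\tau^{-(p+2)}$ |

*Table 1. All entries are tight up to logarithms under the hypotheses of Theorems 5.1 and 5.2. The last column fixes the smoothness, the initial gap and $\sigma>0$.*

**Comparison with Ou and Wang (2026).** For fixed $d\ge3$, their upper bound is, up to logarithms, the value of the expression in (1) at $R=\kappa$ and $k=d-1$. They ask whether its reconstruction factor $\kappa^{(d-1-p)/2}$ is necessary. We show that $\kappa^{(k-p)_+/2}$, capped at $\kappa$, is the exact multiplier when $k$ is the interaction order. We do not settle their question for a fixed ambient dimension.

### 1.2 Related Work

**Lower bounds.** Yue et al. (2023) proved the noiseless PL lower bound. The unrestricted stationarity rates are $\tau^{-4}$ (Arjevani et al., 2023) and, under heavy tails, $\tau^{-(p+2)}$ (Zhang et al., 2020). We use the Bernoulli thinning from these stochastic constructions. For exact oracles, Zhou et al. (2026) and Ou et al. (2026) showed that the exponent of gradient descent is optimal in constant dimension. Those results do not address noise or interaction order.

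**Hidden paths.** Bubeck and Mikulincer (2020) brought unpredictable paths (Benjamini et al., 1998) into smooth optimization. Our path has independent velocities at every dyadic scale, in the spirit of Häggström and Mossel (1998). Resampling after a random breakpoint follows Aaronson (2006) and is also used by Ou et al. (2026). Traversing a long path with logarithmically many checkpoints is the idea of Bennett's (1989) pebbling, which underlies the local-search hardness of Hubáček and Yogev (2017).

**Sparse structure.** Partially separable objectives were introduced by Griewank and Toint (1982). Probing unrelated coordinates in one evaluation goes back to Curtis et al. (1974). Kandasamy et al. (2015) exploit additive structure in Bayesian optimization. Our reconstruction on a single cube is the dyadic scheme of Ou and Wang (2026).

## 2 Preliminaries

**Notation.** Norms are Euclidean unless marked. We write $\kappa=L/\mu\ge1$, $p=\alpha/(\alpha-1)$ and $Q=(\sigma^2/\mu\epsilon)^{p/2}$. A tilde hides powers of logarithms of $\kappa$, $d$, $\Delta_0/\epsilon$ and $1/\delta$, and constants depending on $k$, $\alpha$ and the degree $D$.

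**Definition 2.1 (Interaction pattern).** A *$(k,D)$-pattern* is a family $\mathcal H$ of subsets of $\{1,\dots,d\}$, each of size at most $k$, in which every coordinate shares a set with at most $D$ others. These are its *neighbors*. A function *has pattern $\mathcal H$* if $f(x)=\sum_{S\in\mathcal H}f_S(x_S)$ with $C^1$ terms.

**Definition 2.2 (Oracle).** Conditionally on the history, the answer $G_t$ at a query $x_t$ satisfies
$$\mathbb E_tG_t=\nabla f(x_t),\qquad \mathbb E_t|G_{t,i}-\partial_if(x_t)|^\alpha\le\sigma_i^\alpha,\qquad\sum_i\sigma_i^2\le\sigma^2.\tag{2}$$
The algorithm knows $\sigma$ but not the individual $\sigma_i$.

**Remark 2.3.** Ou and Wang assume instead the Euclidean bound $\mathbb E_t\|G_t-\nabla f(x_t)\|^\alpha\le\sigma^\alpha$. This always implies (2) with $\sqrt d\,\sigma$ in place of $\sigma$.

If the answers are gradients of i.i.d. sample functions with pattern $\mathcal H$, it implies (2) with $\sqrt{D^2+1}\,\sigma$. To see this, color the coordinates with $D^2+1$ colors so that equally colored coordinates have disjoint closed neighborhoods. The noise $\zeta_i$ depends on the query only through the closed neighborhood of $i$. One query can therefore approach the suprema of all $\|\zeta_i\|_{L^\alpha}$ in a color class. At that query, Minkowski's inequality gives $\sum_i\|\zeta_i\|_{L^\alpha}^2\le\sigma^2$.

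**Performance criterion.** The algorithm is given the parameters, a $(k,D)$-pattern, and a point $x_0$. The objective has that pattern, is $L$-smooth and $\mu$-PL on $\mathbb R^d$, and satisfies $f(x_0)-f^\star\le\Delta_0$. Let $\mathsf T^{(d,k,D)}_{\epsilon,\delta}$ be the least number of calls that yields gap at most $\epsilon$ with probability $1-\delta$, for all such patterns, objectives and oracles. Only oracle calls are counted.

## 3 Lower Bound for Sparse Interactions

**Theorem 3.1.** Fix $k\ge2$ and $1<\alpha\le2$. There are constants $C,\kappa_0$ such that, whenever $\kappa\ge\kappa_0$, $0<\epsilon\le\Delta_0/5$, $\sigma\ge0$, $D\ge\max\{k,3\}$ and $d\ge(\log\kappa)^C$,
$$\mathsf T^{(d,k,D)}_{\epsilon,1/4}\ge\frac{\Phi_k(\kappa,Q)}{(\log\kappa)^C}.$$
The hard oracles return gradients of i.i.d. sample functions with the given pattern. They satisfy both (2) and the Euclidean moment bound.

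**Hard Instance: Idea.** Normalize so that the curvature and the guaranteed slope are about one. The minimizer then lies at the end of a hidden path of length about $\kappa$ in $\mathbb R^k$. A continuous valley along this path would be cheap to follow, because its steep walls stand out from the noise. We place isolated wells along it instead.

Wells of level $j$ have spacing and depth about $2^j$ and width about $2^{j/2}$. Each level has one register in $\mathbb R^k$. As the objective decreases, the registers enter and leave wells like the digits of a binary counter, which steers the next register into its well. No other critical point exists (Lemma A.1).

Finding a level-$j$ well without this guidance advances the search by $R=2^j$. It costs $R^{k/2}$ exact probes, or $R^{(k-p)/2}Q$ noisy ones. The minimum in (1) corresponds to the algorithm's best choice of level. Auxiliary variables then turn the counter into a sparse quadratic form plus terms on disjoint blocks of at most $k$ variables (Lemma A.2).

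## 4 High-Probability Upper Bound

### 4.1 Local Models

**Lemma 4.1.** Let $k\ge2$, let $f$ be $L$-smooth with a known $(k,D)$-pattern, and assume (2). Given $x$ and $\rho,\eta>0$, put $B=1+L\rho/\eta$. With
$$\widetilde O\big(B^{k/2}+B^{(k-p)_+/2}(\sigma/\eta)^p\big)$$
calls, one can construct a function $\widehat f$ such that, with probability $1-\delta$,
$$\sup_{\|z\|\le\rho}\big|\widehat f(z)-f(x+z)+f(x)\big|\le\eta\rho.$$
The hidden factor is polynomial in $D$ and $\log(Bd/\delta)$.

**Algorithm 1 (Descent with local models).** The input is $R\in[1,\kappa]$. Set $x=x_0$. For $s=0,\dots,\lceil\log_2(\Delta_0/\epsilon)\rceil-1$:

1. Set $\Delta=2^{-s}\Delta_0$, $\rho=(R/\kappa)\sqrt{2\Delta/\mu}$ and $\eta=\sqrt{\mu\Delta/2}/12$.
2. Repeat $\lceil2\kappa/R\rceil$ times: build $\widehat f$ at $x$, choose $z$ minimizing $\widehat f$ on $\{\|z\|\le\rho\}$ to within $\eta\rho$, and set $x\leftarrow x+z$.

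Return $x$. The failure probability $\delta$ is divided equally among the models.

### 4.2 Convergence Result

**Theorem 4.2.** Let $k\ge2$, $d\ge1$, $0<\epsilon<\Delta_0$ and $0<\delta<1/2$. With $R$ attaining the minimum in (1), Algorithm 1 gives
$$\mathsf T^{(d,k,D)}_{\epsilon,\delta}=\widetilde O\big(\Phi_k(\kappa,Q)\big).$$
The dependence on $D$ is polynomial.

**Upper Bound: Idea.** Inclusion–exclusion expresses $f$ through its restrictions to at most $k$ coordinates. Restrictions that do not interact can be reconstructed from the same calls. We do this at logarithmically many radii, so that each error scales with the displacement of the coordinates involved. Cauchy–Schwarz then sums the errors without a factor of $d$. Each model step removes a fraction $R/\kappa$ of the gap.

## 5 Phase Diagram and Stationary Points

**Theorem 5.1.** Under the hypotheses of Theorem 3.1, with $D$ fixed and $0<\delta\le1/4$, we have $\mathsf T^{(d,k,D)}_{\epsilon,\delta}=\widetilde\Theta(\Phi_k(\kappa,Q))$. Writing $r=\min\{k,p\}$,
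$$\Phi_k(\kappa,Q)\asymp\begin{cases}\kappa+\kappa Q^{(k-2)/r}+\kappa^{(k-r)/2}Q,&k\le p+2,\\ \kappa+\kappa Q,&k\ge p+2.\end{cases}$$
If the pattern is unknown, the degree is unrestricted, and only the Euclidean moment bound holds, both bounds remain valid with an extra factor $d^{O(1)}$ in the upper bound.

With finite variance, the complexities for $k=2$, $k=3$ and $k\ge4$ are therefore
$$\kappa+Q,\qquad\kappa+\kappa\sqrt Q+\sqrt\kappa\,Q,\qquad\kappa+\kappa Q.$$

**Theorem 5.2.** Fix $k\ge2$, $D\ge\max\{k,3\}$ and $\alpha$. Consider $L$-smooth functions with a known $(k,D)$-pattern and initial gap at most $\Delta_0$, with oracle (2) and no PL assumption. Suppose $\bar\kappa=L\Delta_0/\tau^2$ is sufficiently large and $d\ge(\log\bar\kappa)^C$. Finding $x$ with $\|\nabla f(x)\|\le\tau$ with probability $3/4$ has complexity
$$\widetilde\Theta\big(\Phi_k(\bar\kappa,(\sigma/\tau)^p)\big),$$
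where the logarithms are in $\bar\kappa$ and $d$. For fixed $L,\Delta_0,\sigma>0$, this is $\widetilde\Theta(\tau^{-\operatorname{median}\{p,k,p+2\}})$.

## 6 Conclusion and Future Directions

For sparse objectives under coordinatewise moment bounds, the high-noise multiplier is governed by $k-p$. Pairwise objectives never pay it. With finite variance, four-variable terms already force all of it.

Three questions remain. Algorithm 1 minimizes nonconvex models, and we do not know whether its sample complexity is attainable in polynomial time on general patterns. Under the Euclidean moment bound alone, we have not determined the dependence on $d$. Finally, our lower bound does not track the factor $\log(\Delta_0/\epsilon)$.

---

# Appendix

## A Proofs for Section 3

The construction has two parameters: an integer $J\ge J_0(k,\alpha)$ and a step length $\ell\ge1$. In this appendix, $X\lesssim Y$ means $X\le J^CY$. The exponent $C$ and all constants in $O(\cdot)$ depend only on $k$ and $\alpha$. Put
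$$N=2^J,\quad K=N\ell,\quad w=J^{-5},\quad\ell_j=2^j\ell,\quad\omega_j=w\sqrt{\ell_j}\qquad(0\le j<J).$$

### A.1 A smooth binary counter along a hidden path

**Auxiliary functions.** Fix the following.

- $\Gamma$ is smooth and nonincreasing, equal to $1$ on $(-\infty,\frac18]$ and to $0$ on $[\frac14,\infty)$.
- $\operatorname{cl}$ is smooth and odd, equal to the identity on $[-2,2]$ and constant on $[3,\infty)$, with $0\le\operatorname{cl}'\le1$. It acts coordinatewise on vectors.
- $\vartheta$ equals $1$ on $(-\infty,J^{-2}]$ and $0$ on $[1,\infty)$, with $-1-4J^{-2}\le\vartheta'\le0$ and $\operatorname{Lip}(\vartheta')=O(J^2)$.
- $\psi(z)=(1-\|z\|^2)_+^2$ and $h(z)=\sqrt{w^2+\|z\|^2}$.

**The path.** For each dyadic interval $I\subset\{0,\dots,N-1\}$ not containing $0$, draw $Z_I$ independently and uniformly from the ball of radius $w/(10J)$ in $\mathbb R^k$. Set
$$\gamma_0=0,\qquad\gamma_{n+1}=\gamma_n+\ell\Big(e_1+\sum_{I\ni n}Z_I\Big).$$
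Every step is within $w\ell/10$ of $\ell e_1$, and $\gamma_1=\ell e_1$.

An index $0<n<N$ has *level* $j$ if it is an odd multiple of $2^j$. The level-$j$ *wells* are the summands of
$$\Psi_j(y)=\sum_{n\text{ of level }j}\psi\big((y-\gamma_n)/\omega_j\big).$$
They have disjoint supports.

We use two variants. In the *plain* variant, $\ell=1$ and $\Sigma\equiv0$. In the *signposted* variant, $k\ge3$ and
$$\Sigma(y)=\sum_{n<N}(\gamma_{n+1}-\gamma_n-\ell e_1)\,\Gamma\big(\|\pi(y-\gamma_n)\|/\ell\big),$$
where $\pi$ keeps the first two coordinates. The $n$-th summand is the $n$-th *signpost*. In both variants $\|\Sigma\|\le w\ell$, $\operatorname{Lip}(\Sigma)=O(w)$, and $\Sigma$ is constant within distance $\ell/8$ of each $\gamma_n$. Moreover,
$$\|\gamma_n+\ell e_1+\Sigma(\gamma_n)-\gamma_{n+1}\|\le w/10.\tag{3}$$

**The counter.** The variables are registers $v_j\in\mathbb R^k$, digits $t_j\in\mathbb R$, and a pointer $\nu\in\mathbb R^k$. Define
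$$u_j=t_j/\ell_j,\qquad c_j=\Gamma(\tfrac34-u_j)\,\ell_j\operatorname{cl}(v_j/\ell_j),\qquad y_j=v_j+\sum_{i>j}c_i,\qquad y=\sum_ic_i,$$
$$s_j=\Gamma(|v_{j,1}/\ell_j-1|)\,\Psi_j(y_j),\qquad g_j=(1-s_j)\Gamma(u_j)+s_j\Gamma(1-u_j),$$
$$P_j=\vartheta\Big(\sum_{i>j}(1-g_i)\Big),\qquad W_j=\ell_j\big(4j+4+\operatorname{cl}(u_j)\big).$$
Here $s_j\in[0,1]$ records whether register $j$ sits in a well, and $g_j\in[0,1]$ records whether digit $j$ agrees with $s_j$. The factor $P_j$ switches level $j$ off unless all higher digits agree. Set
$$\begin{aligned}F={}&\sum_j\Big[\tfrac12\ell_ju_j^2-W_js_jP_j+J^{-2}h\Big(v_j-\ell e_1-\nu-\sum_{i<j}c_i\Big)\Big]\\&+\sum_{l=1}^kh\big(\nu_l-\Sigma_l(y)\big)+\tfrac12\operatorname{dist}\big((v,\nu),\mathcal B\big)^2,\end{aligned}$$
where $\mathcal B=[-10K,10K]^{k(J+1)}$. We call $W_js_jP_j$ a *reward*, the terms $J^{-2}h(\cdot)$ *pulls*, and the last term the *confinement*.

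**Lemma A.1.** For every path:

1. $F-F^\star\lesssim K\|\nabla F\|^2$ everywhere.
2. $F(0)-F^\star\le5JK$.
3. If $F-F^\star\le JK$, then $\|v_{J-1}-\gamma_{N/2}\|\le\omega_{J-1}$.

*Proof.* **Step 1: large arguments.** Suppose $|v_{j,l}|>10K$. Then $\Psi_j(y_j)$ vanishes nearby, and $c_j$ is locally independent of $v_{j,l}$. So this coordinate affects only its pull and the confinement. The derivative in $\nu_l$ of all terms other than the confinement is at most $2$ in absolute value.

Hence each coordinate of $(v,\nu)$ exceeds $10K$ in absolute value by at most $2+\|\nabla F\|$. Also, $\partial_{t_j}F=u_j$ when $|u_j|>3$. Since $0<W_j\le5J\ell_j$, we obtain
$$F-F^\star\lesssim K(1+\|\nabla F\|^2).\tag{4}$$
This proves (1) of the lemma wherever $\|\nabla F\|>J^{-3}$. In Steps 3–5 we assume $\|\nabla F\|\le J^{-3}$. Every partial derivative of the confinement is then $O(1)$.

**Step 2: each reward outweighs all lower ones.** From $\sum_{i<j}(4i+7)2^i=(4j-1)2^j+1$ we get $\sum_{i<j}W_i\le W_j-\ell_j$. Regard the total reward as a function of the $s_j$ and $u_j$. Let $V_j$ be its derivative with respect to $g_j$, and $U_j$ its total derivative with respect to $s_j$. Then
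$$0\le V_j\le(1+4J^{-2})\sum_{i<j}W_i\le W_j-\ell_j/2,$$
$$U_j=W_jP_j+\big(\Gamma(1-u_j)-\Gamma(u_j)\big)V_j.$$
Thus $|U_j|\le10J\ell_j$ always, and $U_j\ge\ell_j/2$ when $P_j=1$.

**Step 3: a point with small gradient encodes an integer.** We find bits $b_j\in\{0,1\}$ by downward induction on $j$. Writing $n_j=\sum_{i\ge j}b_i2^i$, the claim is
$$|s_j-b_j|=O(J^{-6}),\quad|u_j-b_j|=O(1/J),\quad c_j=b_jv_j,\quad\Big\|\sum_{i\ge j}c_i-\gamma_{n_j}\Big\|\le wJ^{-2}.\tag{5}$$

Assume (5) above level $j$, with $n_J=0$. Then $1-g_i=O(J^{-6})$ for $i>j$, so $P_j=1$.

If $y_j$ lies in the well of index $n_{j+1}+a2^j$, with $a$ odd, then $v_{j,1}/\ell_j=a(1+O(w))$. The first factor of $s_j$ is therefore $1$ for $a=1$ and $0$ otherwise. With the higher variables fixed, it follows that for all $v_j$,
$$s_j=\psi(z_j),\qquad z_j:=(y_j-\gamma_{n_{j+1}+2^j})/\omega_j.$$

Vary $v_j$ in a unit direction $e$. Keep every lower $y_i$ fixed by setting $\dot v_i=-\sum_{i'>i}\dot c_{i'}$, successively for $i=j-1,\dots,0$. Passing a level multiplies each coordinate of this partial sum by a number in $[0,1]$. So all $\dot v_i$, and all these partial sums, have norm at most one.

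A lower $s_i$ now changes only through its first factor, at rate $O(1/\ell_i)$. Together, the lower levels change the total reward at rate $O(J^2)$. The pulls, pointer terms and confinement change at rate $O(J)$. Since $\|\nabla F\|\le J^{-3}$ and $U_j\ge\ell_j/2$,
$$4\|z_j\|(1-\|z_j\|^2)_+=\|\nabla\psi(z_j)\|=O(J^2\omega_j/\ell_j)=O(J^{-3}).$$
There are two cases.

- If $\|z_j\|\ge1-O(J^{-3})$, set $b_j=0$.
- Otherwise $\|z_j\|=O(J^2\omega_j/\ell_j)$, and we set $b_j=1$. Then $\|y_j-\gamma_{n_j}\|=O(J^2w^2)\le wJ^{-2}$.

In both cases $|s_j-b_j|=O(J^{-6})$.

Next consider $t_j$. It moves $c_j$ only when $u_j\in[\frac12,\frac58]$. Near such a point $g_j=0$, so all lower rewards vanish identically. Consequently,
$$\partial_{t_j}F=u_j-s_j\operatorname{cl}'(u_j)+\frac{V_j}{\ell_j}\Big[(1-s_j)|\Gamma'(u_j)|-s_j|\Gamma'(1-u_j)|\Big]+O(1/J).$$
Because $V_j/\ell_j\le5J$, we may replace $s_j$ by $b_j$ here.

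If $b_j=0$, the bracket is nonnegative and vanishes for $u_j\le\frac18$. This forces $u_j=O(1/J)$. If $b_j=1$, the bracket is nonpositive and vanishes for $u_j\ge\frac78$. This forces $u_j=1+O(1/J)$.

When $b_j=1$, we have $v_j/\ell_j=e_1+O(w)$, so no clipping occurs. Hence $c_j=b_jv_j$. The sum $\sum_{i\ge j}c_i$ equals $y_j$ if $b_j=1$ and is unchanged otherwise. This proves (5), with constants independent of $j$.

**Step 4: the integer is $N-1$.** The derivative of the confinement in $\nu_l$ is zero or has the sign of $\nu_l-\Sigma_l(y)$. The pulls contribute $O(1/J)$. Therefore $\|\nu-\Sigma(y)\|=O(w/J)$. By (3) and (5), the point $\widehat y=y+\ell e_1+\nu$ lies within $w/5$ of $\gamma_{n_0+1}$.

Suppose some bit is zero, and let $j$ be the lowest such level. Then $n_0+1=n_{j+1}+2^j$, and $c_j$ stays zero as $v_j$ varies. Put $\varrho=\|y_j-\gamma_{n_0+1}\|\ge0.9w$, and differentiate $F$ in $v_j$ along $z_j/\|z_j\|$.

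The rewards contribute a nonnegative amount, since $U_j>0$ and $\psi$ is radially nonincreasing. So does the confinement, since the value of $v_j$ that centers the well lies in $[-10K,10K]^k$. The pull equals $J^{-2}h(y_j-\widehat y)$ and contributes at least
$$J^{-2}\,\frac{\varrho-w/5}{\varrho+6w/5}\ge\frac{J^{-2}}3>J^{-3}.$$
This is a contradiction, so all bits equal one.

**Step 5: local strong convexity.** The point therefore lies in the convex set $\Omega$ defined by
$$\Big\|\sum_{i\ge j}v_i-\gamma_{N-2^j}\Big\|\le wJ^{-2},\quad|u_j-1|\le\tfrac1{10}\quad(\text{all }j),\qquad\|\nu-\Sigma(\gamma_{N-1})\|\le w.$$
On $\Omega$ we have $c_j=v_j$ and $P_j=1$, and $\Sigma(y)$ is constant. So $F$ is a convex function plus
$$\sum_j\ell_j\big[\tfrac12u_j^2-(4j+4+u_j)\psi(z_j)\big]+\sum_lh\big(\nu_l-\Sigma_l(\gamma_{N-1})\big).$$
Here $\nabla\psi=O(J^{-2})$ and $\nabla^2\psi=-4I+O(J^{-4})$. Each bracket thus has Hessian at least $I/2$ in $(u_j,z_j)$, and $h''\ge1$ on $[-w,w]$.

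Since $t_j=\ell_ju_j$ and $v_j=y_j-y_{j+1}$ (with $y_J=0$), $F$ is $1/K$-strongly convex on $\Omega$. It is coercive, and Steps 3 and 4 place its minimizers in $\Omega$. This completes the proof of the first assertion.

**Step 6: values.** At every point,
$$F\ge-\sum_{j:\,s_j>0}\ell_j(4j+\tfrac92).$$
At the center of $\Omega$, $F=-\sum_j\ell_j(4j+\frac92)+O(K)$. Also $F(0)=O(K)$, which gives the second assertion. If $s_{J-1}=0$, the gap is at least $2JK-O(K)>JK$. This gives the third. ∎

### A.2 Reduction to interaction order $k$

Call $\widetilde F(x,z)$ a *lift* of $F(x)$ if:

- it has $J^{O(1)}$ variables and $\operatorname{Lip}(\nabla\widetilde F)\lesssim1$;
- it is $1$-strongly convex in $z$;
- $\min_z\widetilde F(x,z)=F(x)$.

Let $z(x)$ be the minimizer. Then $\|z-z(x)\|\le\|\nabla_z\widetilde F\|$ and $\widetilde F-F\le\frac12\|\nabla_z\widetilde F\|^2$. Since $\nabla F(x)=\nabla_x\widetilde F(x,z(x))$, we get $\|\nabla F\|\lesssim\|\nabla\widetilde F\|$. So a bounded number of lifts preserves the first assertion of Lemma A.1. It preserves the third because $\widetilde F\ge F$ and the minimum is unchanged.

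The *blank* version of a term is the one obtained by deleting all wells and signposts.

**Lemma A.2.** A bounded number of lifts turns $F$ into a function $f_\gamma$ with a $(k,\max\{k,3\})$-pattern. The pattern and the lifted image of the point $0$ do not depend on $\gamma$. The terms that depend on $\gamma$ act on disjoint blocks and are of two kinds.

- A *well term of level $j$* has gradient $\lesssim\sqrt{\ell_j}$, and its blank version is zero. The well of index $n$ affects it only within distance $O(\omega_j)$ of $\gamma_n$.
- A *signpost term*, and its blank version, have gradient $O(1)$. The $n$-th signpost affects it only where two designated arguments are within $\ell/2$ of $\pi\gamma_n$.

*Proof.* **Step 1: an exact inversion formula.** We use the sup-convolution of Lasry and Lions (1986). Let $G$ have $M$-Lipschitz gradient, let $E$ be a matrix, and let $\Lambda\ge8(1+M\|E\|^2)$. Define
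$$G^\sharp(\xi)=\max_b\big\{G(\xi+Eb)-\tfrac\Lambda2\|b\|^2\big\}.$$
The maximizer is the unique solution of $\Lambda b=E^\top\nabla G(\xi+Eb)$, and $\nabla G^\sharp(\xi)=\nabla G(\xi+Eb)$. This has three consequences.

(a) $\operatorname{Lip}(\nabla G^\sharp)\le2M$ and $\sup\|\nabla G^\sharp\|\le\sup\|\nabla G\|$.

(b) The value and gradient of $G^\sharp$ at $\xi$ depend only on $G$ near the ball of radius $\|E\|^2\sup\|\nabla G\|/\Lambda$ around $\xi$.

(c) For any vector $\phi$, the map $z\mapsto G^\sharp(\xi+Ez)+\frac\Lambda2\|z-\phi\|^2$ is stationary at $z=\phi-E^\top\nabla G(\xi+E\phi)/\Lambda$. Its value there is $G(\xi+E\phi)$.

In each round below, $\Lambda$ is a sufficiently large power of $J$, independent of $\gamma$. Every term receives its own new variables.

**Step 2: removing one layer of composition.** Say that a scalar function $\phi$ has *size* $a\ge1$ if
$$|\phi|\lesssim a,\qquad\|\nabla\phi\|\lesssim1,\qquad\operatorname{Lip}(\nabla\phi)\lesssim1/a.$$
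Consider a term $G(Ax+E\phi(x))$ in which $\phi_i$ has size $a_i$. Assume $\|A\|,\|E\|,\operatorname{Lip}(\nabla G)\lesssim1$ and $\|\nabla G\|\lesssim\min_ia_i$.

Choose $a_i'\lesssim a_i$ with $a_i'\ge a_i+(1+2\|\operatorname{cl}''\|_\infty)\sup|\phi_i|$ for every path. Let $\zeta_i(z)=a_i'\operatorname{cl}(z/a_i')$. Replace the term by
$$G^\sharp(Ax+Ez)+\tfrac\Lambda2\|z\|^2+\Lambda\sum_i\big[\tfrac12\zeta_i(\phi_i)^2-\zeta_i(z_i)\zeta_i(\phi_i)\big].\tag{6}$$
This expression is $\Lambda/4$-strongly convex in $z$, and its gradient has Lipschitz constant $\lesssim1$. Where all $|z_i|\le2a_i'$, it equals the function in (c). The stationary point given by (c) lies inside that region. So (6) is a lift.

The first term of (6) has only linear arguments, as many as $G$ has. Each bracket is a function of the two arguments $(z_i,\phi_i)$, with gradient $\lesssim a_i$ and Hessian $\lesssim1$.

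**Step 3: the rewards.** Fix $j$ and put $a=\sqrt{\ell_j}$. Define *nodes* recursively. A node is either

- a lookup $a\Psi_i(y_i)$ with $i\ge j$, or
- a function $a\,g(\lambda/a)$, where $g$ is univariate with $|g|,|g'|,\operatorname{Lip}(g')\lesssim1$, and $\lambda$ is a combination of $J^{O(1)}$ coordinates and earlier nodes with coefficients $\lesssim1$.

The Jacobian of $y_i$ has norm $\lesssim1$ and Lipschitz constant $\lesssim1/\ell_i$. Hence lookups have size $a$, and by the chain rule so do all nodes of bounded depth.

Products can be written through $4\phi\phi'=(\phi+\phi')^2-(\phi-\phi')^2$, with the square cut off outside the range that occurs. Thus $W_js_jP_j$ is $a$ times a linear combination of nodes of bounded depth. In the same way, each coordinate of $c_i$ is a linear combination of bounded-depth nodes with $a=\ell_i$ and no lookups. In particular, $\operatorname{Lip}(\nabla F)\lesssim1$.

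Apply Step 2 to each reward. A resulting function of $z$ and a node $a\,g(\lambda/a)$ is a function of $(z,\lambda)$ satisfying the hypotheses of Step 2, so we can repeat. After a bounded number of rounds, every term produced either has at most two linear arguments or has the form $G(z,a\Psi_i(y_i))$.

**Step 4: a lookup with only $k$ arguments.** The last type has $k+1$ arguments, so we must remove one. Write $\omega=\omega_i$.

Choose a smooth compactly supported $\phi_0$ that equals $9-\|\xi\|^2$ on $\|\xi\|\le2$, is at most $5$ elsewhere, and has the form $\partial_1H_0$ with $H_0$ compactly supported. A suitable nonnegative bump minus a distant translate along $e_1$ will do. Let $\phi$ and $H$ be the sums of $\phi_0((\cdot-\gamma_n)/\omega)$ and $H_0((\cdot-\gamma_n)/\omega)$ over level-$i$ indices. Then $\Psi_i=(\phi-8)_+^2$.

For a small constant $\iota>0$, put
$$S(\xi,r)=\frac{r^2}2-\frac{H(\xi+\iota\omega re_1)-H(\xi-\iota\omega re_1)}{2\iota}-\frac{\iota^2}3\big(5\operatorname{cl}(r/5)\big)^3+C(\xi),$$
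where $C(\xi)$ is chosen to make $\min_rS(\xi,r)=0$.

We have $\partial_r^2S=1+O(\iota)$, and the minimizer is $r_0(\xi)=\phi(\xi)+O(\iota)$. By the implicit function theorem, $C$ is smooth. Like $H$, it is a sum of rescaled translates of one compactly supported function. There are two regions.

- Suppose $\xi$ is within $3\omega/2$ of a level-$i$ point and $|r|\le10$. The difference quotient equals $r\phi(\xi)-\iota^2r^3/3$. Hence $S=\frac12(r-\phi(\xi))^2$ exactly.
- At all other $\xi$, both $\phi(\xi)$ and $r_0(\xi)$ are less than $7$.

Let $G_1(z,b)=G\big(z,a(b/\omega-8)_+^2\big)$, with the inner function smoothly cut off for $b>10\omega$. Take its sup-convolution in $b$, and replace the term by
$$G_1^\sharp(z,b)+\Lambda\omega^2S(y_i,b/\omega).$$
This is $1$-strongly convex in the new variable $b$, and its gradient has Lipschitz constant $\lesssim1$.

In the first region, (c) shows that its minimum is $G(z,a\Psi_i(y_i))$. The stationary point has $|b|<10\omega$ because $|\partial_bG_1|\lesssim\omega$. In the second region, $G_1$ is independent of $b$ for $b<8\omega$. So $b=\omega r_0$ is stationary, with the correct value $G(z,0)$. We have a lift.

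Only three of the new terms depend on $\gamma$: the two containing $H$ and the one containing $C$. Each has $k$ arguments and gradient $\lesssim\omega$. These are the well terms.

**Step 5: the remaining nonlinear arguments.** The quantities $c_i$ still occur in three places:

- in well terms of levels below $i$;
- in the pulls, which have $k$ arguments;
- in the signposted variant, in the pointer terms, which have three arguments and will be the signpost terms.

All these terms have gradient $\lesssim\ell_i$. Step 2 therefore removes the $c_i$, and further rounds remove their nodes. Every term now has the form $G(Ax)$, where $G$ has at most $k$ arguments.

Replace each term by $G^\sharp(z)+\frac\Lambda2\|z-Ax\|^2$, using $E=I$. The result is a quadratic form $\frac12x^\top Bx$ in $n\lesssim1$ variables, independent of $\gamma$, plus terms on disjoint blocks of size at most $k$.

By (a) and (b), with $\Lambda$ large, the well and signpost terms have the stated properties. At the point $0$, their arguments remain zero through every lift. No well is near the origin, and signpost $0$ vanishes. So the lifted initial point is that of the blank version.

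**Step 6: bounded degree.** Give each $x_i=x_{i0}$ a chain of copies $x_{i1},\dots,x_{in}$. Let $\beta=1+\max|B_{il}|$ and $M=n^2(\beta+n\beta^2)$. For a symmetric $B'$ with entries at most $\beta$ in absolute value, consider
$$\frac M2\sum_{i,l=1}^n(x_{il}-x_{i,l-1})^2+\frac12\sum_{i,l=1}^nB'_{il}x_{il}x_{li}.$$
In the variables $x_{il}-x_i$, this is $n\beta^2$-strongly convex, with a linear coefficient of norm at most $\beta\sqrt n\|x\|$. Its minimum over the copies is therefore $\frac12x^\top(B'-\mathcal E(B'))x$, where $\mathcal E$ is continuous and $0\preceq\mathcal E\preceq I$.

Brouwer's theorem gives a fixed point of $B'\mapsto B+\mathcal E(B')$. For this $B'$, the display is a lift of $\frac12x^\top Bx$. Each copy has at most three neighbors, and each old variable has at most $k$. ∎

### A.3 The oracle and the information bound

Let $d_0\lesssim1$ be the dimension of $f_\gamma$, and let $\sigma_0$ be the noise level. At each call, replace each path-dependent term $G$ by
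$$G_{\rm blank}+\frac Yq(G-G_{\rm blank}),\qquad Y\sim\operatorname{Bernoulli}(q),$$
with fresh independent coins. Return the gradient of the resulting function.

This oracle is unbiased. If $\|\nabla(G-G_{\rm blank})\|\le A$, each coordinate of that block has noise of $L^\alpha$ norm at most $2Aq^{-1/p}$, and no noise if $q=1$. Choose $q=\min\{1,(2Ad_0/\sigma_0)^p\}$. Then $\sigma_i\le\sigma_0/d_0$, so both (2) and the Euclidean bound hold. The probabilities for level-$j$ well terms and for signpost terms satisfy
$$q_j\lesssim\min\{1,\ell_j^{p/2}/\sigma_0^p\},\qquad q_*\lesssim1/\sigma_0^p.\tag{7}$$
Set $q_*=0$ in the plain variant.

**Lemma A.3.** If an algorithm with $T$ calls reaches gap at most $JK$ with probability $3/4$ on every $f_\gamma$, then
$$K\lesssim T\Big(q_*\ell+\sum_jq_j\ell_j^{1-k/2}\Big).$$

*Proof.* Call $m\in[1,N/4]$ *admissible* if $n-m\ge2^j/J^2$ for every $j$ and every level-$j$ index $n>m$. At most $N/(2J)$ integers are excluded, so at least $N/8$ are admissible.

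Draw $\gamma$, and independently draw a uniform admissible $m$. Obtain $\gamma'$ by resampling every $Z_I$ with $\min I\ge m$. Given $m$, the two paths are exchangeable. Only wells with $n>m$ and signposts with $n\ge m$ can differ. Call these *changed*.

Let $n=m+s$ with $s\ge1$. Then $\|\gamma'_n-\gamma_n\|\le s\ell$. The steps $m,\dots,n-1$ contain a dyadic interval of length at least $s/4$. Conditionally on $(\gamma,m)$, the point $\gamma'_n$ therefore has an independent summand that is uniform on a ball of radius at least $s\ell w/(40J)$. For each fixed $\xi$ and $r$, this gives the conditional bounds
$$\mathbb P(\|\gamma'_n-\xi\|\le r)\lesssim\Big(\frac r{s\ell}\Big)^k,\qquad\mathbb P(\|\pi(\gamma'_n-\xi)\|\le r)\lesssim\Big(\frac r{s\ell}\Big)^2.\tag{8}$$

Fix $\gamma$ and an argument $\xi$ of a level-$j$ well term. First coordinates of level-$j$ points are at least $\ell_j$ apart. So for each lag $s$, only $O(1+s/2^j)$ indices $n$ can have $\gamma'_n$ within $O(\omega_j)$ of $\xi$. Each pair $(n,s)$ determines $m$. By (8), the probability that a changed well of $\gamma'$ affects the term at $\xi$ is
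$$\lesssim\frac1N\sum_{\max\{1,2^j/J^2\}\le s\le N}\Big(1+\frac s{2^j}\Big)\Big(\frac{\omega_j}{s\ell}\Big)^k\lesssim\frac{2^j}N\,\ell_j^{-k/2}=\frac{\ell_j^{1-k/2}}K.$$
Here we used $k\ge2$. For signposts, including lag zero, the corresponding probability is
$$\lesssim\frac1N\Big(1+\sum_{s=1}^Ns\cdot s^{-2}\Big)\lesssim\frac\ell K.$$

Run the algorithm on $f_\gamma$ and $f_{\gamma'}$ with the same seed and coins. Call a term's argument a *probe* when its coin equals one. Let $\mathcal A$ be the event that a probe of the first run falls in the region affected by a changed well or signpost of $\gamma'$.

The first run is independent of $m$ and of the resampled vectors. Each term receives at most $qT$ probes in expectation, and there are $J^{O(1)}$ terms. Hence
$$\mathbb P(\mathcal A)\lesssim\frac TK\Big(q_*\ell+\sum_jq_j\ell_j^{1-k/2}\Big).$$
The event with the two paths exchanged has the same probability. If neither event occurs, induction over the calls shows that the runs coincide.

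Both runs succeed with probability at least $1/2$. By Lemma A.1, a common successful output requires $\|\gamma_{N/2}-\gamma'_{N/2}\|\le2\omega_{J-1}$. By (8), this has probability $\lesssim K^{-k/2}$, which is below $1/4$ for large $J$. Therefore $2\mathbb P(\mathcal A)\ge1/4$. ∎

### A.4 Completion of the lower bound

*Proof of Theorem 3.1.* **Scaling.** By Lemmas A.1 and A.2, there is a constant $C_1$ such that $f_\gamma$ is $J^{C_1}$-smooth and $\mu_0$-PL, with $\mu_0=1/(J^{C_1}K)$. Given $\ell$, take the largest $J$ with $J^{2C_1}2^J\ell\le\kappa$. Then $\kappa\lesssim K$. Also $J\ge J_0$ whenever $\ell\le c\kappa$ for a small constant $c$.

Rescale values and arguments so that the accuracy $JK$ becomes $\epsilon$ and $\mu_0$ becomes $\mu$. The function is then $L$-smooth, with initial gap at most $5\epsilon\le\Delta_0$. The ratio $\sigma^2/(\mu\epsilon)$ is invariant under this scaling, so $Q\lesssim\sigma_0^p$. Unused coordinates extend the instance to any $d\ge d_0$.

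**The plain variant.** Lemma A.3 and (7) give
$$T\gtrsim\min_j\frac\kappa{\ell_j}\max\big\{\ell_j^{k/2},\ \ell_j^{(k-p)/2}Q\big\}.\tag{9}$$
If $k\ge p$, the right side is at least $\Phi_k/2$, and we are done.

Now suppose $k<p$. Bound (9) still gives $T\gtrsim\kappa$. This suffices when $Q$ is bounded by a constant, since $\Phi_k\le\kappa(1+Q)$.

For larger $Q$ we also have $T=\Omega(Q)$, by Ou and Wang (2026, Theorem D.2 and Lemma D.3). That bound holds at confidence $3/4$ whenever $\epsilon\le\Delta_0/4$ and $Q$ exceeds a constant. Its instances are two separable quadratics with i.i.d. noise in one coordinate, so they belong to our class. Since $\Phi_k\le\kappa^{k/2}+Q$, this settles the cases $k=2$ and $Q\ge\kappa^{k/2}$.

**The signposted variant.** It remains to treat $3\le k<p$ and $1<Q<\kappa^{k/2}$. Take $\ell=\min\{Q^{2/k},c\kappa\}\asymp Q^{2/k}$. Lemma A.3 and (7) give
$$T\gtrsim\frac\kappa{\ell/Q+\ell^{1-k/2}}\asymp\kappa Q^{1-2/k}\ge\frac{\Phi_k}2.$$
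The last inequality uses $R=Q^{2/k}$ in (1). Since $J\le\log_2\kappa$, all hidden factors and the dimension $d_0$ are polylogarithmic in $\kappa$. ∎

## B Proofs for Section 4

### B.1 Construction of the local model

*Proof of Lemma 4.1.* Let $\mathcal K$ consist of the nonempty subsets of members of $\mathcal H$. Each coordinate lies in at most $D_*=(D+1)^{k-1}$ members of $\mathcal K$. For $U\in\mathcal K$, put
$$g_U(z_U)=f(x+z_U)-f(x),\qquad s_U=\sum_{i\in U}\sigma_i,$$
where $z_U$ is padded with zeros. Each $g_U$ is $L$-smooth. Möbius inversion, applied to each term of $f$, gives
$$f(x+z)-f(x)=\sum_{S\in\mathcal K}\ \sum_{\emptyset\ne U\subseteq S}(-1)^{|S\setminus U|}g_U(z_U).\tag{10}$$

**Step 1: one cube.** This step follows Ou and Wang (2026, Lemmas D.7 and D.9). Fix $n,\lambda\ge1$ and $r>0$. We estimate $g_U$ on $[-r,r]^U$ with uniform error at most
$$Lr^2/n^2+s_Ur/\lambda,\tag{11}$$
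using queries that do not depend on $s_U$.

To integrate the gradient along a segment of length $a$, divide it into $m$ equal pieces and query one uniform point in each. The quadrature error has second moment at most $L^2a^4/m^3$.

Martingale differences satisfy $\mathbb E|\sum X_i|^\alpha\le2\sum\mathbb E|X_i|^\alpha$ (Ou and Wang, Lemma D.6). So the noise error has $\alpha$-moment at most $2(s_Ua)^\alpha m^{1-\alpha}$. With conditional probability $7/8$, the total error is
$$O\big(La^2m^{-3/2}+s_Uam^{-1/p}\big).$$
A median of $O(\log(1/\delta'))$ repetitions lowers the failure probability to $\delta'$.

Take nested dyadic grids of levels $l=0,\dots,M$, where $M=\lceil\log_2(2kn)\rceil$. Join the level-zero vertices to the origin. Join each new vertex to a nearest vertex of the previous level. Level $l$ has $O(2^{kl})$ edges, each of length $O(r2^{-l})$. On each of them use
$$m_l=\big\lceil C(Mn^24^{-l})^{2/3}+C(M\lambda2^{-l})^p\big\rceil$$
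pieces. For large $C$, each edge has error at most $1/(2M+2)$ times (11).

Sum the estimates along the tree and interpolate multilinearly. Interpolation adds at most $kL(2r2^{-M})^2/8\le Lr^2/(2n^2)$, which proves (11). Since $k>4/3$, the cost is, up to logarithms,
$$\sum_l2^{kl}m_l=\widetilde O\big(n^k+n^{(k-p)_+}\lambda^p\big).\tag{12}$$

**Step 2: sharing calls.** Say that $U$ and $U'$ *conflict* if they intersect or contain neighboring coordinates. Each $U$ conflicts with at most $k(D+1)D_*$ sets, counting itself. Greedy coloring splits $\mathcal K$ into at most that many conflict-free classes.

Within a class, the $U$-coordinates of $\nabla f(x+\sum_{U'}z_{U'})$ equal $\nabla g_U(z_U)$. One call therefore serves the whole class, and (2) supplies the conditional moment bounds used in Step 1.

Run Step 1 for each class and each radius $r=2^{-i}\rho$ with $0\le i\le\lceil\frac12\log_2d\rceil$. A union bound over all sets, radii and edges adds only a logarithmic factor.

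**Step 3: summing the errors.** Given $\|z\|\le\rho$, let $r_U$ be the smallest available radius with $r_U\ge\|z_U\|_\infty$. Define $\widehat f(z)$ by inserting the estimate of $g_U$ at radius $r_U$ into (10).

Since $r_U\le\max\{2\|z_U\|,\rho/\sqrt d\}$ and $|\mathcal K|\le dD_*$,
$$\sum_Ur_U^2\le5D_*\rho^2,\qquad\sum_Us_U^2\le kD_*\sigma^2.$$
Each $U$ occurs at most $D_*$ times in (10). By (11) and Cauchy–Schwarz, the total error is at most
$$5kD_*^2\big(L\rho^2/n^2+\sigma\rho/\lambda\big).$$
Take $n^2=10kD_*^2B$ and $\lambda=1+10kD_*^2\sigma/\eta$. The error is then at most $\eta\rho$, and (12) gives the stated cost. ∎

### B.2 The stagewise method

*Proof of Theorem 4.2.* Let $\varphi=\sqrt{f-f^\star}$. The PL inequality gives $\|\nabla\varphi\|\ge\sqrt{\mu/2}$ wherever $\varphi>0$. For $c<\sqrt{\mu/2}$, a minimizer of $\varphi(x+z)+c\|z\|$ over $\|z\|\le\rho$ is therefore either a zero of $\varphi$ or a boundary point. Letting $c\uparrow\sqrt{\mu/2}$ gives
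$$\min_{\|z\|\le\rho}\varphi(x+z)\le\big(\varphi(x)-\rho\sqrt{\mu/2}\big)_+.$$

Work on the event that all models are accurate. Write $\theta=R/\kappa$, and suppose the current gap is $g\le\Delta$. Since $\rho\sqrt{\mu/2}=\theta\sqrt\Delta$, the ball contains a point with gap at most $(1-\theta)g$. The next iterate thus has gap at most
$$(1-\theta)g+3\eta\rho=(1-\theta)g+\theta\Delta/4\le\Delta.$$
After $\lceil2/\theta\rceil$ steps, the gap is at most $(e^{-2}+\frac14)\Delta\le\Delta/2$. So the output has gap at most $\epsilon$.

In every stage, $L\rho/\eta=24R$ and $(\sigma/\eta)^p=O(Q)$. Lemma 4.1 bounds the cost of a stage by $\widetilde O\big(\frac\kappa R[R^{k/2}+R^{(k-p)_+/2}Q]\big)$. There are logarithmically many stages. ∎

## C Proofs for Section 5

*Proof of Theorem 5.1.* Theorems 3.1 and 4.2 give the first assertion.

With $r=\min\{k,p\}$, the expression minimized in (1) is
$$\kappa R^{k/2-1}+\kappa R^{(k-r)/2-1}Q.$$
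If $k\ge p+2$, both terms are nondecreasing, so $R=1$ is optimal. Otherwise the first is nondecreasing and the second is nonincreasing. They agree at $R=Q^{2/r}$, and clipping this value to $[1,\kappa]$ is optimal within a factor of two. The ranges $Q\le1$, $1\le Q\le\kappa^{r/2}$ and $Q\ge\kappa^{r/2}$ give the three stated terms, and each term dominates the others in its range.

For the last assertion, run Algorithm 1 with all $k$-subsets as the pattern, with $D=d-1$ and noise level $\sqrt d\,\sigma$. The oracles of Theorem 3.1 already satisfy the Euclidean bound. ∎

*Proof of Theorem 5.2.* **Lower bound.** Apply Theorem 3.1 with $\epsilon=\Delta_0/5$ and $\mu=\tau^2/(2\epsilon)$. On a $\mu$-PL function, $\|\nabla f\|\le\tau$ implies gap at most $\epsilon$. These parameters give $\kappa\asymp\bar\kappa$ and $Q\asymp(\sigma/\tau)^p$.

**Upper bound.** Fix $R\in[1,\bar\kappa]$ and set
$$M=\lceil\log_2R\rceil,\quad\rho_i=2^{-i}R\tau/L,\quad\eta=\frac\tau{8(M+1)},\quad c_i=\frac\tau4+2\eta(i+1).$$
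Proceed through levels $i=0,\dots,M$. At level $i$, build a model at the current point with radius $\rho_i$ and tolerance $\eta$. If some $\|z\|\le\rho_i$ has $\widehat f(z)<-(c_{i-1}+\eta)\rho_i$, move to $x+z$ and repeat. Otherwise end the level.

When the models are accurate, every move lowers $f$ by more than $c_{i-1}\rho_i$. Level $i$ ends at a point satisfying
$$f(x+z)\ge f(x)-c_i\rho_i\qquad(\|z\|\le\rho_i).\tag{13}$$
Level zero makes at most $4\Delta_0/(\tau\rho_0)=4\bar\kappa/R$ moves. Each later level makes at most one, since two moves would violate (13) for the preceding level.

At the end, (13) and smoothness give $\|\nabla f(x)\|\le c_M+L\rho_M/2\le\tau$. We have built $\widetilde O(\bar\kappa/R)$ models, each with $B=\widetilde O(R)$. Lemma 4.1 and optimization over $R$ prove the upper bound.

Finally, substituting $\bar\kappa\asymp\tau^{-2}$ and $Q\asymp\tau^{-p}$ into the formula of Theorem 5.1 gives the exponent $\operatorname{median}\{p,k,p+2\}$. ∎
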